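\documentclass[11pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FedAvg}{\mathsf{FedAvg}}
\newcommand{\FedFog}{\mathsf{FedFog}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{FedFog Revisited: A Short Convergence Proof for Federated Learning over Fog-Cloud Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence of federated learning (FL) is usually proved through a virtual average of the local models, with separate estimates for sampling noise, user drift and data heterogeneity. Nguyen, Chatzinotas, Ottersten and Duong took this route for their fog-cloud algorithm $\FedFog$. We give a much shorter proof, adapted from the analysis of incremental subgradient methods, which follows one user at a time and averages once per round. It consists of one lemma and a scalar induction, and none of its estimates uses smoothness, a variance bound or a measure of heterogeneity. The original theorem also needs a correction, since a quadratic example violates it in the early rounds. We prove it exactly as printed once each user has made at least $2.4\kappa$ local updates in total, where $\kappa$ is the condition number. With its initial-error term doubled, we prove it for every number of rounds.
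\end{abstract}

\section{Introduction}
In federated learning (FL), users (UEs) train a common model without giving up their data. The standard algorithm is Federated Averaging ($\FedAvg$) \cite{McMahan}, in which every UE takes several stochastic gradient steps and a server averages the results. Nguyen \textit{et al.} \cite{FedFog} introduced a version for wireless fog-cloud systems, called $\FedFog$, where the updates are summed at fog servers (FSs) on their way to the cloud server (CS). Their main theorem \cite[Theorem 1]{FedFog} is an explicit $\mathcal{O}(1/G)$ bound on the mean squared error after $G$ global rounds of $L$ local iterations each. This paper simplifies its proof and corrects its statement.

\subsection{Related Works}
\noindent\textbf{Analyses through a virtual average}. Stich \cite{Stich} studied local stochastic gradient descent through the average of the local models at every iteration, including those at which no communication occurs. Li \textit{et al.} \cite{Li} treated non-i.i.d.\ data in this way with three lemmas, which bound the one-step progress, the variance and the divergence of the local models. Ruan \textit{et al.} \cite{Ruan} allowed flexible participation and a learning rate that is constant within a round. The proof in \cite{FedFog} builds on \cite{Li,Ruan}. Khaled \textit{et al.} \cite{Khaled} dispensed with bounded gradients, which we do not attempt here.

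\noindent\textbf{Round-level and hierarchical analyses}. Amiri \textit{et al.} \cite[Theorem 1]{Amiri} bounded the error of the global model round by round. Their additive error contains a term cubic in $L$ and a heterogeneity term of first order in the learning rate, so it does not give the bound of \cite{FedFog}. Mishchenko \textit{et al.} \cite{FedRR} treated a round as one epoch of an incremental method followed by averaging, for smooth losses and random reshuffling. Recently, Wang and Tan obtained an $\mathcal{O}(1/G)$ rate for an asynchronous hierarchical scheme \cite{WangTanA}. In \cite{WangTanB}, they carry a distance inequality through the aggregation steps by convexity, as we do.

\noindent\textbf{Incremental subgradient methods} are the source of our main estimate. Nedi\'c and Bertsekas \cite[Lemma 2.1]{NB} compared the loss at each inner iterate with the loss at the start of the cycle, and observed that the errors add up to a perfect square. Ram \textit{et al.} \cite[Lemma 3.1]{Ram} gave a stochastic version, which is the closest earlier argument to ours. Both assume uniformly bounded subgradients and pass a single iterate from one component function to the next. We apply their idea to each UE separately, using only second moments along the trajectory.

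\subsection{Research Gap and Main Contributions}
The proof in \cite{FedFog} establishes analogues of the three lemmas of \cite{Li}, converts the per-iteration inequality into a per-round one, and ends with an induction. Most of this work turns out to be unnecessary for the stated bound. Moreover, the last step of the induction is invalid, and the theorem as printed is false in general. Our contributions are as follows:
\begin{itemize}
\item We derive a one-round recursion directly from convexity (Lemma \ref{lem}). It replaces the three lemmas and the conversion step, and it holds for every positive learning rate.
\item Under the assumptions and learning rate of \cite{FedFog}, we prove the original bound for all $G$ with its initial-error term doubled and its $\mathcal{O}(1/G)$ term unchanged. We prove it with no change once $GL$ is at least $64/27$ times the condition number (Theorem \ref{thm}).
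\item We show that a correction is unavoidable: for every $G$, every $L$ and every number of UEs, some quadratic problem violates the printed bound (Proposition \ref{prop}).
\end{itemize}

\textit{Paper Organization and Mathematical Notations:} Section \ref{sec:prelim} recalls the model, Section \ref{sec:conv} states the results, and Section \ref{sec:concl} concludes. The appendices contain complete proofs, which rely on no result from the cited works. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\E\{\cdot\}$ for the total expectation, and $\sum_{i,j}$ for a sum over all UEs.

\section{Preliminaries and Definitions}\label{sec:prelim}
\subsection{Fog-Cloud Computing Model}
FS $i\in\{1,\dots,I\}$ serves $J_i$ UEs, and $J=\sum_iJ_i$. The $j$-th of them, called UE $(i,j)$, holds a finite data set $\mathcal{D}_{ij}$. Its local loss $F_{ij}:\mathbb{R}^q\to\mathbb{R}$ is the mean of a sample loss $f(\bw,\mathbf{x},y)$ over $(\mathbf{x},y)\in\mathcal{D}_{ij}$. The network seeks the minimizer $\bw^*$ of the global loss
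\begin{equation}
F(\bw)\triangleq\frac1J\sum_{i,j}F_{ij}(\bw).
\end{equation}

\subsection{Federated Learning Model}
\noindent\textbf{Local update:} In round $g$, UE $(i,j)$ starts from the global model, $\bw^g_{ij,0}=\bw^g$, and computes
\begin{equation}\label{eq:local}
\bw^g_{ij,\ell+1}=\bw^g_{ij,\ell}-\eta_g\bv^g_{ij,\ell},\qquad \ell=0,\dots,L-1.
\end{equation}
Here $\eta_g>0$ is the learning rate and $\bv^g_{ij,\ell}$ is the gradient on a fresh mini-batch. It is unbiased: its conditional expectation given the past is $\nabla F_{ij}(\bw^g_{ij,\ell})$.

\noindent\textbf{Aggregation and global update:} Each FS adds up the gradients of its UEs, and the CS combines these sums to form
\begin{equation}\label{eq:global}
\bw^{g+1}=\bw^g-\frac{\eta_g}{J}\sum_{i,j}\sum_{\ell=0}^{L-1}\bv^g_{ij,\ell}=\frac1J\sum_{i,j}\bw^g_{ij,L}.
\end{equation}
We measure the error by $Q_g\triangleq\E\{\|\bw^g-\bw^*\|^2\}$. We take $Q_0<\infty$, since the bounds of Theorem \ref{thm} are otherwise trivial.

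\section{$\FedFog$: Convergence Analysis}\label{sec:conv}
\subsection{Assumptions and the Original Bound}
The hypotheses are those of \cite{FedFog}. They concern all UEs, all $0\le\ell<L$ and all $0\le g<G$.

\begin{assumption}\label{as1}
Each $F_{ij}$ is $\lambda$-strongly convex, with $\lambda>0$, and has a $\mu$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{as2}
$\E\{\|\bv^g_{ij,\ell}-\nabla F_{ij}(\bw^g_{ij,\ell})\|^2\}\le\gamma_{ij}^2$.
\end{assumption}
\begin{assumption}\label{as3}
$\E\{\|\bv^g_{ij,\ell}\|^2\}\le\delta^2$.
\end{assumption}
\noindent The iterates are then square integrable and the losses grow at most quadratically, so all expectations below are finite.

\begin{definition}\label{def}
Let $\kappa\triangleq\mu/\lambda$, $\psi\triangleq\max\{64\kappa,4L\}$, $\varepsilon_{ij}\triangleq F_{ij}(\bw^*)-\min F_{ij}\ge0$, and
\begin{equation}
\Theta\triangleq2L^2\delta^2+\Bigl(2+\frac{\lambda}{4\mu}\Bigr)(L-1)L\delta^2+\frac{L}{J^2}\sum_{i,j}\gamma_{ij}^2+\frac{6\mu L}{J}\sum_{i,j}\varepsilon_{ij}.
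\end{equation}
\end{definition}

For the learning rate
\begin{equation}\label{eq:rate}
\eta_g=\frac{16}{\lambda(g+1+\psi)},
\end{equation}
the inequality asserted in \cite[Theorem 1]{FedFog} is
\begin{equation}\label{eq:orig}
Q_G\le\frac{M}{(G+\psi)^2},\qquad\text{where } M\triangleq\max\Bigl\{\psi^2Q_0,\ \frac{16^2}{\lambda^2}G\Theta\Bigr\}.
\end{equation}

\subsection{Convergence Results}
A local step need not bring a UE closer to $\bw^*$, because $\bw^*$ does not minimize its loss. We therefore express the progress of each UE through its loss gap $F_{ij}(\bw^g)-F_{ij}(\bw^*)$ at the common starting point of the round. These gaps may have either sign, but their mean is exactly $F(\bw^g)-F(\bw^*)$. This is why no heterogeneity term appears in the next lemma, which is proved in Appendix \ref{app:lem}.

\begin{lemma}[Progress in one global round]\label{lem}
Under Assumptions \ref{as1} and \ref{as3}, any deterministic learning rate $\eta_g>0$ gives
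\begin{equation}\label{eq:round}
Q_{g+1}\le(1-\lambda L\eta_g)Q_g+L^2\eta_g^2\delta^2.
\end{equation}
\end{lemma}

Solving this recursion yields the convergence theorem.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{as1}--\ref{as3} are satisfied and that $\FedFog$ runs for $G\ge1$ rounds with the learning rate \eqref{eq:rate}.
\begin{enumerate}
\item[(i)] In all cases,
\begin{equation}\label{eq:all}
Q_G\le\frac{\psi^2Q_0+\frac{16^2}{\lambda^2}GL^2\delta^2}{(G+\psi)^2}\le\frac{\max\bigl\{2\psi^2Q_0,\ \frac{16^2}{\lambda^2}G\Theta\bigr\}}{(G+\psi)^2}.
\end{equation}
\item[(ii)] The original bound \eqref{eq:orig} holds unchanged if $GL\ge\frac{64}{27}\kappa$, and also if $Q_0\ge19L\delta^2/(\lambda^2\psi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:thm}.
\end{proof}

\noindent In particular, the $\mathcal{O}(1/G)$ rate announced in \cite{FedFog} is valid with its announced constant. The first numerator in \eqref{eq:all} is at most $\frac32M$, so $Q_G$ never exceeds the right-hand side of \eqref{eq:orig} by more than a factor $3/2$.

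\begin{remark}
The only property of $\Theta$ used in the proof is $\Theta\ge2L^2\delta^2$, so Theorem \ref{thm} remains true when the other three terms of $\Theta$ are deleted. No estimate uses smoothness, Assumption \ref{as2} or independence between UEs. Strong convexity is applied once, to the global loss, and the local losses only have to be convex.
\end{remark}

\subsection{Necessity of the Correction}
When the first entry of $M$ is the larger one, \eqref{eq:orig} implies $Q_G<Q_0$. However, a model that starts very close to $\bw^*$ is at first pushed away by sampling noise. Both situations can occur together.

\begin{proposition}\label{prop}
Let $G,L,J$ be positive integers and let $\kappa\ge10GJL^2$. There is a quadratic problem with condition number $\kappa$ that satisfies Assumptions \ref{as1}--\ref{as3} and for which $\FedFog$ with the learning rate \eqref{eq:rate} violates \eqref{eq:orig}.
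\end{proposition}
\begin{proof}
The example is constructed in Appendix \ref{app:prop}.
\end{proof}

\noindent Thus \eqref{eq:orig} always holds for $G\ge64\kappa/(27L)$ and can fail for each $G\le\kappa/(10JL^2)$. For fixed $J$ and $L$, the number of rounds required in Theorem \ref{thm}(ii) is optimal up to a constant factor.

\begin{remark}
The last equality in \cite[Appendix B]{FedFog} has the form $\max\{a,gb\}+b=\max\{a,(g+1)b\}$ with $b>0$, which is false when $a>gb$. The natural repair replaces $M$ by the sum $\psi^2Q_0+\frac{16^2}{\lambda^2}G\Theta$, and the first inequality in \eqref{eq:all} is stronger than this repaired statement. In addition, when that appendix sums its error terms over the $L$ local iterations, the drift term is not multiplied by $L$. Restoring this factor would make $\Theta$ cubic in $L$. Theorem \ref{thm} shows that the printed quadratic dependence is nevertheless valid.
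\end{remark}

\section{Conclusion}\label{sec:concl}
We proved the convergence of $\FedFog$ by applying an incremental subgradient estimate to each UE and averaging once per round. The argument needs neither a virtual average nor separate bounds on variance and heterogeneity. It gives the bound of \cite{FedFog} as printed after an initial phase of order $\kappa/L$ rounds. During that phase the printed bound can fail, and doubling its initial-error term restores it.

\appendices
\section{Proof of Lemma \ref{lem}}\label{app:lem}
Fix a round $g$ and a UE $(i,j)$. Write $h=F_{ij}$, $\eta=\eta_g$, $\bu_\ell=\bw^g_{ij,\ell}$ and $\bv_\ell=\bv^g_{ij,\ell}$, so that $\bu_\ell=\bw^g-\eta\sum_{m<\ell}\bv_m$. As in \cite{NB,Ram}, we use the convexity of $h$ first at $\bu_\ell$ and then at $\bw^g$:
\begin{equation}\label{eq:convex}
\langle\nabla h(\bu_\ell),\bu_\ell-\bw^*\rangle\ \ge\ h(\bu_\ell)-h(\bw^*)\ \ge\ h(\bw^g)-h(\bw^*)-\eta\sum_{m<\ell}\langle\nabla h(\bw^g),\bv_m\rangle.
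\end{equation}
Since $\nabla h(\bw^g)$ is a conditional expectation of $\bv_0$, its second moment is at most $\delta^2$. By the Cauchy--Schwarz inequality, each of the $\ell$ inner products in the last sum therefore has expectation at most $\delta^2$. Expanding the square and using unbiasedness, followed by \eqref{eq:convex} and Assumption \ref{as3}, gives
\begin{align}
\E\{\|\bu_{\ell+1}-\bw^*\|^2\}-\E\{\|\bu_\ell-\bw^*\|^2\}
&=-2\eta\,\E\{\langle\nabla h(\bu_\ell),\bu_\ell-\bw^*\rangle\}+\eta^2\E\{\|\bv_\ell\|^2\}\nonumber\\
&\le-2\eta\,\E\{h(\bw^g)-h(\bw^*)\}+(2\ell+1)\eta^2\delta^2.
\end{align}
Sum over $\ell=0,\dots,L-1$, using $\sum_\ell(2\ell+1)=L^2$, and average over the UEs. By \eqref{eq:global} and the convexity of $\|\cdot\|^2$,
\begin{equation}
Q_{g+1}\le\frac1J\sum_{i,j}\E\{\|\bw^g_{ij,L}-\bw^*\|^2\}\le Q_g-2L\eta\,\E\{F(\bw^g)-F(\bw^*)\}+L^2\eta^2\delta^2.
\end{equation}
Finally, $F$ is $\lambda$-strongly convex and $\nabla F(\bw^*)=\mathbf{0}$, so $F(\bw^g)-F(\bw^*)\ge\frac\lambda2\|\bw^g-\bw^*\|^2$. This proves \eqref{eq:round}. \qed

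\section{Proof of Theorem \ref{thm}}\label{app:thm}
Let $a_g\triangleq(g+\psi)^2Q_g$ and $c\triangleq16^2L^2\delta^2/\lambda^2$. Since $\Theta\ge2L^2\delta^2$,
\begin{equation}\label{eq:cM}
2Gc\le\frac{16^2}{\lambda^2}G\Theta\le M.
\end{equation}
For $0\le g<G$, put $t=g+\psi$, so that $\lambda L\eta_g=16L/(t+1)$. Because $L\ge1$, we have
\[
(t+1)(t+1-16L)=t^2-(16L-2)t-(16L-1)\le t^2-14Lt.
\]
Multiplying \eqref{eq:round} by $(t+1)^2$ thus gives
\begin{equation}\label{eq:scalar}
a_{g+1}\le\Bigl(1-\frac{14L}{t}\Bigr)a_g+c.
\end{equation}

\textit{Part (i):} By \eqref{eq:scalar}, $a_{g+1}\le a_g+c$. Hence $a_G\le a_0+Gc\le\max\{2a_0,2Gc\}$, and \eqref{eq:all} follows from \eqref{eq:cM}.

\textit{Part (ii):} Either hypothesis implies $c\psi\le\frac{27}{2}LM$. Indeed, the first gives $\psi\le27GL$, and \eqref{eq:cM} applies. The second gives $c\psi\le\frac{256}{19}L\psi^2Q_0$, and $\frac{256}{19}<\frac{27}{2}$. Adding $cg\le\frac12M$, we obtain $ct\le14LM$ for all $g<G$.

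We conclude by the usual induction for a decaying learning rate (cf.\ \cite[Section 2.1]{NJLS}). By definition $a_0\le M$. Suppose that $a_g\le M$ with $g<G$. If $t\ge14L$, then \eqref{eq:scalar} gives $a_{g+1}\le M-14LM/t+c\le M$. If $t<14L$, it gives $a_{g+1}\le c\le M$. Hence $a_G\le M$, which is \eqref{eq:orig}. \qed

\section{Proof of Proposition \ref{prop}}\label{app:prop}
Take $q=2$, $\lambda=1$ and $\mu=\kappa$, so that $\psi=64\kappa\ge640GJL^2$. Give each UE two samples of its own, with labels $y=1$ and $y=-1$. Each mini-batch is one sample, drawn uniformly and independently. Let
\[
f(\bw,\mathbf{x},y)=\tfrac12(w_1-y)^2+\tfrac\mu2w_2^2,\qquad\bw^0=\bigl(\sqrt{7/(J\psi)},\,0\bigr).
\]
Every local loss equals $\frac12(w_1^2+1)+\frac\mu2w_2^2$. Hence Assumption \ref{as1} holds, $\bw^*=\mathbf{0}$, $\varepsilon_{ij}=0$ and $Q_0=7/(J\psi)$.

A local step maps $(w_1,0)$ to $((1-\eta_g)w_1+\eta_gy,\,0)$, and $0<\eta_g<1$. All iterates therefore stay in $[-1,1]\times\{0\}$. The stochastic gradient there is $(w_1-y,0)$, so Assumptions \ref{as2} and \ref{as3} hold with $\gamma_{ij}=1$ and $\delta=2$. It follows that $\Theta\le8L^2+9(L-1)L+L\le17L^2$, and
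\[
16^2G\Theta\le4352\,GL^2<7\cdot640\,GL^2\le\frac{7\psi}{J}=\psi^2Q_0.
\]
Thus $M=\psi^2Q_0$, and \eqref{eq:orig} would imply $Q_G<Q_0$.

Now let $s$ be the second moment of the average of $w_1$ over the $J$ UEs. It equals $Q_0$ at the start and $Q_G$ after $G$ rounds. Aggregation leaves $s$ unchanged, and each local iteration of round $g$ replaces it by $(1-\eta_g)^2s+\eta_g^2/J$. For $g<G$, the inequality $\psi\ge7G$ gives $\eta_g\ge16/(G+\psi)\ge14/\psi=2JQ_0$. So $s\ge Q_0$ implies
\[
(1-\eta_g)^2s+\frac{\eta_g^2}{J}\ \ge\ Q_0+\eta_g\Bigl(\frac{\eta_g}{J}-2Q_0\Bigr)\ \ge\ Q_0.
\]
By induction $Q_G\ge Q_0$, and \eqref{eq:orig} fails. \qed

\end{document}
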